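# Convex computation of SRB measures of nonlinear dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that hyperbolic Sinai–Ruelle–Bowen (SRB) measures of polynomial differential equations and invertible polynomial maps can be computed by convex optimization, from the equations alone. We augment the linear program describing all invariant measures by a few linear constraints on matrix-valued measures. This yields an upper semicontinuous affine functional which is positive at an ergodic measure if and only if that measure is hyperbolic and SRB. The optimal value is therefore positive exactly when such a measure exists. When there is only one, the solutions of the associated semidefinite relaxations converge to its moments. The dimension is arbitrary, and no trajectory data, noise, uniform hyperbolicity, dominated splitting or mixing rate is used. The proof rests on a characterization of SRB measures by a single integration by parts. As a by-product, all ergodic hyperbolic SRB measures of a generic system persist under perturbation.

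## 1 Introduction

We construct a linear program (LP) whose solutions are physical measures of a given dynamical system. Let $\mu_1,\mu_2,\dots$ be the ergodic hyperbolic SRB measures supported in a compact set, and let $\mathcal B_1,\mathcal B_2,\dots$ be their basins. The LP involves only the dynamics and its Jacobian. It assigns a value $G(\mu)$ to every invariant probability measure $\mu$, and our main result is the identity
$$G(\mu)=\sum_i \mu(\mathcal B_i)\,G(\mu_i),\qquad G(\mu_i)>0 .$$
Thus $G$ vanishes on unstable periodic orbits, on horseshoes, and on every other ergodic measure not in the list. For polynomial systems, its maximum is the limit of a monotone hierarchy of semidefinite programs (SDPs) in the original state variables.

Three consequences follow. The existence of a hyperbolic SRB measure is equivalent to the positivity of the limit of an explicit sequence of SDP values. The singular continuous SRB measures of dissipative systems receive a variational characterization. Finally, in any continuous family of systems, an ergodic hyperbolic SRB measure can fail to persist only at a meagre set of parameters.

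Our starting point is the work of Korda, Henrion and Mezić [12], who minimize a convex functional over the invariant measures by a convergent moment hierarchy. To aim at the physical measure they fit a few moments obtained by simulation, as does the later work [7]. Such a fit does not determine the measure in general (Remark 1). The hierarchy of [16] recovers invariant densities in $L^p$, which dissipative systems do not have. Sum-of-squares bounds on time averages are sharp over all invariant measures [25], and are often attained on unstable orbits. Adding noise [9] removes these orbits, but returning to the deterministic system then requires stochastic stability. Pesin's entropy formula characterizes SRB measures variationally [14], but we know of no semidefinite representation of the functional involved.

Several ingredients have precedents. Quadratic forms were used to detect hyperbolicity in [15, 11]. Compact families of measures carried by unstable discs underlie the geometric construction of SRB measures [8], and [5] gives a necessary and sufficient existence criterion in terms of an unstable leaf. Our constraints replace the discs by linear conditions on moments. Integration by parts along the unstable leaves of an SRB measure is familiar from linear response [24] and from the symmetric diffusions of [1]. What we need is its converse (Theorem 1), which appears to be new. We prove it by combining a quantitative form of the translation invariance of tangent measures (cf. [10]) with Mañé's partition [17]. The affinity of $G$ comes from a version of Hopf's argument.

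Section 2 introduces the LP. Section 3 proves the characterization of SRB measures, and Section 4 deduces the identity above. The SDP hierarchy is treated in Section 5, continuous time in Section 6, and the consequences in Section 7.

## 2 Problem statement

We begin in discrete time, with the system
$$x^+=T(x),\qquad x\in\mathbb R^n,$$
and a compact set $\mathbf X\subset\mathbb R^n$. The map $T$ is of class $C^\infty$. It needs to be polynomial only for the SDP hierarchy.

**Assumption 1.** On some open ball containing $\mathbf X$, the map $T$ is injective and $DT$ is invertible.

Let $\mathcal M$ be the set of invariant probability measures supported in $\mathbf X$, with the weak topology. We suppose that it is nonempty. We do not require $T(\mathbf X)\subset\mathbf X$. By [18], $T$ agrees near $\mathbf X$ with a diffeomorphism of the $n$-sphere, so the ergodic theory of diffeomorphisms of compact manifolds applies.

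### 2.1 SRB measures

Let $\mu\in\mathcal M$ be ergodic. We write $E^s$, $E^0$ and $E^u$ for the sums of the Oseledets spaces with negative, zero and positive exponents, and put $E^{cs}=E^s\oplus E^0$. The measure is *hyperbolic* if $E^0=\{0\}$. It is *SRB* if its conditional measures on unstable manifolds are absolutely continuous. We regard this condition as satisfied when $E^u=\{0\}$, so attracting periodic orbits are included. The *basin* of $\mu$ is the set of points whose forward empirical measures converge to $\mu$.

We use the following published results.

**(F1) Lyapunov norms** [4]. Let $\varepsilon>0$. On an invariant subset of $\operatorname{supp}\mu$ of full measure, whose points we call regular, there are measurable inner product norms $\|\cdot\|_x$ and a measurable function $\ell\ge1$ with
$$|v|\le\|v\|_x\le\ell(x)|v|,\qquad \ell(Tx)\le e^\varepsilon\ell(x).$$
The Oseledets spaces are orthogonal for these norms, and on the space with exponent $\lambda$,
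$$e^{\lambda-\varepsilon}\|v\|_x\le\|DT(x)v\|_{Tx}\le e^{\lambda+\varepsilon}\|v\|_x .$$

**(F2) Entropy** [23, 14]. Let $\Lambda$ be the sum of the positive exponents, counted with multiplicity. The entropy satisfies $h(\mu)\le\Lambda$, with equality if and only if $\mu$ is SRB.

**(F3) Physicality** [21]. If $\mu$ is hyperbolic and SRB, its basin meets every neighborhood of $\operatorname{supp}\mu$ in a set of positive volume.

**(F4) Local structure** [4, 14], [8, Section 2]. Let $\mu$ be SRB with $E^u\ne\{0\}$. There is a measurable family of smooth embeddings $\gamma_\theta$ of the unit ball of dimension $\dim E^u$ into unstable manifolds, with disjoint images whose union $\Gamma$ has positive measure. For some finite measure $\pi$, densities $m_\theta$ and constant $C$,
$$\mu|_\Gamma=\int(\gamma_\theta)_\#(m_\theta\,d\xi)\,d\pi(\theta),\qquad m_\theta\ge 1/C,\qquad\|\gamma_\theta\|_{C^2}\le C,$$
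and $\|DT^{-j}|_{E^u(x)}\|\le Ce^{-j/C}$ for almost all $x\in\Gamma$ and all $j\ge0$.

Statement (F4) is the unstable manifold theorem together with the continuity and positivity of the conditional densities. The constants are made uniform by shrinking the discs and discarding some of them.

Let $\mathcal S$ be the set of ergodic hyperbolic SRB measures in $\mathcal M$. Distinct measures have disjoint basins, so $\mathcal S$ is at most countable by (F3). We write $\mathcal S=\{\mu_i\}$ and denote the basins by $\mathcal B_i$. Our problem is to extract $\mathcal S$ from $\mathcal M$ by convex optimization.

**Remark 1 (Fitting moments).** In the Hénon example of [12], the objective vanishes whenever $\int x_1\,d\mu$ equals the simulated value, about $0.257$. The two fixed points lie in the chosen box and have $x_1\approx0.631$ and $x_1\approx-1.131$. A mixture of two Dirac masses at saddles is therefore an exact minimizer.

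### 2.2 The linear program

A *matrix measure* is a symmetric $n\times n$ matrix $W$ of finite signed measures. We write $W\succeq0$ if $e^\top We$ is a nonnegative measure for each $e\in\mathbb R^n$. The transport $\mathcal TW$ and the distributional divergence of $W$ are defined by
$$\int\langle P,d\mathcal TW\rangle=\int\langle DT^\top(P\circ T)DT,\,dW\rangle,\qquad \langle(\operatorname{div}W)_i,f\rangle=-\sum_j\int\partial_jf\,dW_{ij},$$
for continuous symmetric matrix functions $P$ and for $f\in C^1(\mathbb R^n)$.

Given $\mu\in\mathcal M$, consider a scalar measure $\nu$ and matrix measures $S,U,Q,A$ on $\mathbf X$ subject to
$$0\preceq S,\,U,\,Q,\,A\preceq\mu I,\tag{1a}$$
$$S-\mathcal TS=Q,\qquad\mathcal TU-U=A,\tag{1b}$$
$$-\mu\le(\operatorname{div}A)_i\le\mu,\quad i=1,\dots,n,\tag{1c}$$
$$0\preceq\nu I\preceq Q+A.\tag{1d}$$
Define
$$G(\mu)=\max\{\nu(\mathbf X):\ (1)\text{ holds}\},\qquad p^\star=\max_{\mu\in\mathcal M}G(\mu).\tag{2}$$

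The constraints are linear in $(\mu,\nu,S,U,Q,A)$ and weakly closed, and they bound all total variations. Hence both maxima are attained, and $G$ is nonnegative, concave and upper semicontinuous. In particular, $-G$ is a convex lower semicontinuous objective, as required in [12].

**Remark 2 (Role of the constraints).** The Lyapunov equations (1b) will confine $Q$ to stable directions and $A$ to unstable ones. Constraint (1c) permits integration by parts in the directions of $A$. Constraint (1d) asks that the two sets of directions span $\mathbb R^n$ wherever $\nu$ has mass. Since $\nu$ may occupy a small part of the support of $\mu$, no uniform hyperbolicity is imposed.

## 3 Characterization of SRB measures by integration by parts

Throughout this section, $\mu\in\mathcal M$ is ergodic.

### 3.1 Construction of a matrix measure with bounded divergence

**Lemma 1.** *If $\mu$ is SRB, there is a bounded Borel matrix function $a\succeq0$ with the following properties.*

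1. *$\operatorname{div}(a\mu)=\omega\mu$ for a bounded vector function $\omega$.*
2. *$\operatorname{range}a=E^u$ on a set of positive measure.*
3. *$\|DT^{-j}a^{1/2}\|\le Ce^{-j/C}$ almost everywhere, for some $C$ and all $j\ge0$.*

**Proof:** If $E^u=\{0\}$, take $a=0$. Otherwise use (F4). Fix a nonzero smooth $\zeta\ge0$ with compact support in the open unit ball. Put $a=0$ outside $\Gamma$, and
$$a\circ\gamma_\theta=\frac{\zeta}{m_\theta}\,D\gamma_\theta D\gamma_\theta^\top .$$
This function is bounded and has properties 2 and 3. For $f\in C^1$,
$$\int a\nabla f\,d\mu=\iint\zeta\sum_i\partial_i\gamma_\theta\,\partial_i(f\circ\gamma_\theta)\,d\xi\,d\pi=-\iint (f\circ\gamma_\theta)\sum_i\partial_i(\zeta\,\partial_i\gamma_\theta)\,d\xi\,d\pi .$$
So property 1 holds with $\omega\circ\gamma_\theta=m_\theta^{-1}\sum_i\partial_i(\zeta\,\partial_i\gamma_\theta)$ and $\omega=0$ outside $\Gamma$. $\Box$

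### 3.2 Two local estimates

For the converse, we are given a matrix measure that need not be built from discs at all. We first show that a divergence bound prevents $\mu$ from concentrating near a subspace transversal to the range of the matrix.

Let $a\in L^1(\mu)$ be a symmetric matrix function such that $\operatorname{div}(a\mu)$ is a finite measure. For $z\in\operatorname{supp}\mu$ and the open ball $B=B(z,r)$, put
$$\eta(z,r)=\frac1{\mu(B)}\Big(\int_B\|a-a(z)\|\,d\mu+r\,|\operatorname{div}(a\mu)|(B)\Big).$$
By the Lebesgue–Besicovitch differentiation theorem, for $\mu$-almost every $z$ the average of $\|a-a(z)\|$ over $B$ tends to zero as $r\to0$, and $|\operatorname{div}(a\mu)|(B)/\mu(B)$ has a finite limit. Thus
$$\lim_{r\to0}\eta(z,r)=0\quad\text{for $\mu$-almost every }z.\tag{3}$$

**Lemma 2.** *Let $F$ be a subspace of codimension $d\ge1$, and let $\Pi$ be the orthogonal projection onto $F^\perp$. Let $L\ge1$. Suppose that $\|a(z)\|\le L$ and that $\Pi a(z):\mathbb R^n\to F^\perp$ has a right inverse $R$ with $\|R\|\le L$. If $0<\delta\le1/8$ and $\eta(z,r)\le\delta^{n+1}$, then the set*
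$$Z=\{y:\ |y-z|\le r/4,\ \operatorname{dist}(y-z,F)\le2\delta r\}$$
*satisfies $\mu(Z)\le C_0\,\delta^d\mu(B(z,r))$, where $C_0=(6L^2)^n+1$.*

**Proof:** Choose a smooth function $0\le\psi\le1$ which equals one on $Z$, vanishes outside the $\delta r$-neighborhood of $Z$, and satisfies $|\nabla\psi|\le2/(\delta r)$.

For $\xi\in F^\perp$ with $|\xi|\le r/(2L^2)$, put $e=R\xi$ and $v=a(z)e$. Then $|e|,|v|\le r/2$ and $\Pi v=\xi$. For $0\le t\le1$, the translate $\psi_t=\psi(\cdot-tv)$ is supported in $B=B(z,r)$, and
$$\frac d{dt}\int\psi_t\,d\mu=-e\cdot\!\int a(z)\nabla\psi_t\,d\mu=e\cdot\!\int(a-a(z))\nabla\psi_t\,d\mu+e\cdot\!\int\psi_t\,d\operatorname{div}(a\mu).$$
The right-hand side has absolute value at most $\delta^{-1}\eta(z,r)\mu(B)\le\delta^n\mu(B)$. Hence
$$\mu(Z)\le\int_B\psi(y-v)\,d\mu(y)+\delta^n\mu(B).$$

Average this inequality over $\xi$ in the ball of radius $r/(2L^2)$ in $F^\perp$. For fixed $y$, the integrand vanishes unless $|\Pi(y-z)-\xi|\le3\delta r$. This holds for a proportion at most $(6L^2\delta)^d$ of the vectors $\xi$, which gives the bound. $\Box$

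The second estimate is a standard cone argument. Let $\lambda_1>\dots>\lambda_p>0$ be the distinct positive exponents. Let $F_i(z)$ be the sum of the Oseledets spaces with exponents less than $\lambda_i$, and let $d_i$ be its codimension. Fix $\varepsilon\in(0,1)$ such that $4\varepsilon$ is smaller than $\lambda_p$ and than every gap between distinct exponents. We use the norms of (F1) for this $\varepsilon$.

By compactness there is $M\ge1$ such that, for $y,z\in\operatorname{supp}\mu$,
$$|Ty-Tz|\le M|y-z|,\qquad|Ty-Tz-DT(z)(y-z)|\le M|y-z|^2 .$$

**Lemma 3.** *For each $\beta\in(0,1]$ there is $\kappa\in(0,1)$ with the following property. Let $z$ be regular and $y\in\operatorname{supp}\mu$, and suppose that $|T^jy-T^jz|\le\kappa/\ell(T^jz)$ for $0\le j\le N$. Then, for each $i$,*
$$\operatorname{dist}(y-z,F_i(z))\le\max\{\beta\ell(z)|y-z|,\ e^{-(\lambda_i-2\varepsilon)N}\}.$$

**Proof:** Put $v_j=T^jy-T^jz$, and measure vectors with index $j$ in the norm at $T^jz$. The vector $v_{j+1}$ differs from $DT(T^jz)v_j$ by an error of norm at most
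$$e^\varepsilon\ell(T^jz)M|v_j|^2\le\kappa'\|v_j\|,\qquad\kappa'=e^\varepsilon M\kappa .$$
Write $v_j=v_j'+v_j''$, where $v_j''\in F_i(T^jz)$ and $v_j'$ lies in the sum of the remaining Oseledets spaces.

If $\|v_j'\|\ge\beta\|v_j''\|$, then $\|v_j\|\le2\|v_j'\|/\beta$, and therefore
$$\|v_{j+1}'\|\ge(e^{\lambda_i-\varepsilon}-2\kappa'/\beta)\|v_j'\|,\qquad\beta\|v_{j+1}''\|\le(e^{\lambda_i-3\varepsilon}+2\kappa')\|v_j'\|.$$
Choose $\kappa$ so small that, for every $i$, the first factor is at least $e^{\lambda_i-2\varepsilon}$ and the second is at most $e^{\lambda_i-2\varepsilon}$.

If $\|v_0'\|\ge\beta\|v_0''\|$, induction now gives
$$e^{(\lambda_i-2\varepsilon)N}\|v_0'\|\le\|v_N'\|\le\ell(T^Nz)|v_N|\le1 .$$
Otherwise $\|v_0'\|\le\beta\|v_0\|\le\beta\ell(z)|v_0|$. In both cases we conclude from $\operatorname{dist}(v_0,F_i(z))\le|v_0'|\le\|v_0'\|$. $\Box$

### 3.3 From the divergence constraint to the entropy formula

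**Theorem 1.** *An ergodic measure $\mu\in\mathcal M$ is SRB if and only if there is a symmetric matrix function $a\in L^1(\mu)$ such that $\operatorname{div}(a\mu)$ is a finite measure and*
$$\operatorname{range}a(x)+E^{cs}(x)=\mathbb R^n\tag{4}$$
*on a set of positive measure. Zero exponents are allowed.*

**Proof:** Necessity is Lemma 1. For sufficiency we may assume $E^u\ne\{0\}$, and by (F2) it is enough to prove $h(\mu)\ge\Lambda$. Fix $\varepsilon$ as above.

*Step 1: a set with uniform constants.* Since $F_i\supset E^{cs}$, condition (4) makes the map $\Pi a(z)$ of Lemma 2 surjective for every $F=F_i(z)$. Choose $L$ and a positive measure set of regular points on which $\ell$, $\|a\|$ and the norms of the pseudoinverses of these maps are at most $L$. This fixes $C_0$.

Next choose $\delta\in(0,1/8]$ such that
$$17^nC_0\le\delta^{-\varepsilon}.\tag{5}$$
By (3), there are a further subset $K$ of positive measure and an integer $t_0\ge0$ such that $\eta(z,\delta^t)\le\delta^{n+1}$ for all $z\in K$ and all integers $t\ge t_0$. After removing a null set, every point of $K$ returns to $K$. Finally, take $\kappa$ from Lemma 3 with $\beta=\delta/L$.

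*Step 2: a partition of finite entropy.* We follow [17]. Let $K_j\subset K$ be the set where the first return time to $K$ is $j$. Use a cubic grid to cut $K_j$ into pieces of diameter at most $\kappa L^{-1}(Me^\varepsilon)^{-j}$. These pieces and the complement of $K$ form a countable partition $\mathcal P$. The logarithm of the number of pieces in $K_j$ is $O(j)$, and $\sum_jj\,\mu(K_j)=1$ by Kac's formula. Hence $\mathcal P$ has finite entropy.

Let $E$ be the intersection of $K$ with an atom of $\mathcal P_N=\bigvee_{j=0}^NT^{-j}\mathcal P$, and let $y,z\in E$. For $0\le j\le N$, let $j'\le j$ be the last time at which the orbit of $z$ is in $K$. The points $T^{j'}y$ and $T^{j'}z$ lie in the same piece, and its return time exceeds $j-j'$. Thus
$$|T^jy-T^jz|\le M^{j-j'}\kappa L^{-1}(Me^\varepsilon)^{-(j-j')}\le\kappa/\ell(T^jz).$$
Lemma 3 gives
$$\operatorname{dist}(y-z,F_i(z))\le\max\{\delta|y-z|,\ e^{-(\lambda_i-2\varepsilon)N}\}\qquad\text{for all }y,z\in E.\tag{6}$$

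*Step 3: descent through the scales.* Put $E_t=\bigcup_{z\in E}B(z,\delta^t)$. Let $d(t)$ be the number of positive exponents $\lambda$, counted with multiplicity, for which $\delta^{t+1}\ge e^{-(\lambda-2\varepsilon)N}$. We claim that
$$\mu(E_{t+1})\le\delta^{(1-\varepsilon)d(t)}\mu(E_t),\qquad t\ge t_0.\tag{7}$$

This is clear if $d(t)=0$. Otherwise $d(t)=d_i$ for an index $i$ with $e^{-(\lambda_i-2\varepsilon)N}\le\delta r$, where $r=\delta^t$. Choose a maximal $r/8$-separated subset $\{z_\alpha\}$ of $E$. Every $y\in E_{t+1}$ is within $\delta r$ of some $y'\in E$, and $y'$ is within $r/8$ of some $z_\alpha$. Applying (6) to $y'$ and $z_\alpha$, we obtain
$$|y-z_\alpha|\le r/4,\qquad\operatorname{dist}(y-z_\alpha,F_i(z_\alpha))\le2\delta r .$$
So $E_{t+1}$ is covered by the sets $Z$ of Lemma 2 centered at the points $z_\alpha$.

The balls $B(z_\alpha,r)$ lie in $E_t$, and a volume comparison shows that no point belongs to more than $17^n$ of them. Therefore
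$$\mu(E_{t+1})\le C_0\delta^{d_i}\sum_\alpha\mu(B(z_\alpha,r))\le17^nC_0\,\delta^{d_i}\mu(E_t).$$
Together with (5) and $d_i\ge1$, this proves (7).

Each positive exponent $\lambda$ is counted in $d(t)$ for at least $(\lambda-2\varepsilon)N/|\log\delta|-t_0-1$ values of $t\ge t_0$. Since $E\subset E_t$ for all $t$, multiplying the inequalities (7) yields
$$\mu(E)\le\delta^{-n(t_0+1)}e^{-(1-\varepsilon)(\Lambda-2n\varepsilon)N}.\tag{8}$$

*Step 4: entropy.* By the Shannon–McMillan–Breiman theorem, for large $N$ there are at most $e^{(h(\mu)+\varepsilon)N}$ atoms of $\mathcal P_N$ whose union has measure at least $1-\mu(K)/2$. This union meets $K$ in measure at least $\mu(K)/2$. Summing (8) over these atoms and letting $N\to\infty$ gives
$$h(\mu)+\varepsilon\ge(1-\varepsilon)(\Lambda-2n\varepsilon).$$
Let $\varepsilon\to0$. $\Box$

**Remark 3 (Dissipative planar maps).** Let $n=2$ and $|\det DT|<1$ on $\mathbf X$, and let $\mu$ be ergodic with a positive exponent. Then $\mu$ is SRB if and only if $\operatorname{div}(a\mu)$ is a finite measure for some nonzero symmetric $a\in L^1(\mu)$. This condition does not involve $T$. Indeed, if (4) failed almost everywhere, then $\operatorname{range}a=E^s$ on a set of positive measure. The proof above, applied to $T^{-1}$, would make $h(\mu)$ equal to the modulus of the negative exponent. That modulus exceeds $\Lambda$, contradicting (F2).

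## 4 Solutions of the linear program

Let $\mu\in\mathcal M$ be arbitrary. Any tuple satisfying (1) has bounded Borel densities,
$$S=s\mu,\quad U=u\mu,\quad Q=q\mu,\quad A=a\mu,\quad\nu=\rho\mu,\quad\operatorname{div}A=\omega\mu .$$
For a matrix function $w$ and $j\in\mathbb Z$, put $w_j=\big(DT^j\,w\,(DT^j)^\top\big)\circ T^{-j}$. Invariance of $\mu$ gives $\mathcal T(w\mu)=w_1\mu$, so (1b) is equivalent to
$$s-s_1=q,\qquad u_1-u=a\qquad\mu\text{-almost everywhere}.\tag{9}$$
Iterating, we get $s\succeq\sum_{j\ge0}q_j$ and $u\succeq\sum_{j\ge1}a_{-j}$. Taking traces and integrating gives, in the Frobenius norm,
$$\sum_{j\ge0}\int\|DT^jq^{1/2}\|_F^2\,d\mu\le n,\qquad\sum_{j\ge1}\int\|DT^{-j}a^{1/2}\|_F^2\,d\mu\le n.\tag{10}$$

Restricting a matrix measure to a measurable set usually destroys a divergence bound. The next lemma shows that (10) prevents this for invariant sets.

**Lemma 4.** *Let $\mu=\int\mu_x\,d\mu(x)$ be the ergodic decomposition. For almost every $x$, the same densities $s,u,q,a,\rho$ define a tuple satisfying (1) for $\mu_x$.*

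**Proof:** Conditions (1a), (1d) and (9) are relations between the densities which hold almost everywhere, so they pass to almost every component. The same is true of $|\omega_i|\le1$. It remains to show that $\operatorname{div}(a\mu_x)=\omega\mu_x$.

Let $f$ and $\psi$ be polynomials, and put $\psi_N=\frac1N\sum_{j=1}^N\psi\circ T^{-j}$. This function is smooth near $\operatorname{supp}\mu$. Testing $\operatorname{div}(a\mu)=\omega\mu$ with $f\psi_N$ gives
$$\int\psi_N(a\nabla f+f\omega)\,d\mu=-\int f\,a\nabla\psi_N\,d\mu.\tag{11}$$
By $a\preceq I$, convexity and (10),
$$\int|a\nabla\psi_N|^2d\mu\le\frac1N\sum_{j=1}^N\int\big|a^{1/2}(DT^{-j})^\top(\nabla\psi)\circ T^{-j}\big|^2d\mu\le\frac nN\max_{\mathbf X}|\nabla\psi|^2 .$$
So the right-hand side of (11) tends to zero.

By the mean ergodic theorem, $\psi_N\to\mathbb E[\psi\mid\mathcal I]$ in $L^2(\mu)$, where $\mathcal I$ is the invariant $\sigma$-algebra. Conditional expectation is self-adjoint, so
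$$\int\psi\;\mathbb E[a\nabla f+f\omega\mid\mathcal I]\,d\mu=0 .$$
Since $\psi$ is arbitrary, $\int(a\nabla f+f\omega)\,d\mu_x=0$ for almost every $x$. Apply this to the countably many monomials $f$, and use the density of polynomials in $C^1$ of a closed ball. $\Box$

**Lemma 5.** *For ergodic $\mu\in\mathcal M$, we have $G(\mu)>0$ if and only if $\mu\in\mathcal S$.*

**Proof:** Suppose that $G(\mu)>0$, and take a feasible tuple with $\nu\ne0$. We first show that $\operatorname{range}q\subset E^s$ almost everywhere.

Put $V_x(v)=\sum_{j\ge0}|DT^j(x)v|^2$, and let $F(x)$ be the subspace on which $V_x$ is finite. By (10), $\operatorname{range}q(x)\subset F(x)$ almost everywhere. Let $c(x)\in(0,1]$ be the minimum of $|v|^2/V_x(v)$ over nonzero $v\in F(x)$, with $c(x)=1$ if $F(x)=\{0\}$. This is a measurable function. For $v\in F(x)$,
$$V_{Tx}(DT(x)v)=V_x(v)-|v|^2\le e^{-c(x)}V_x(v),$$
and hence
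$$|DT^j(x)v|^2\le V_x(v)\exp\Big(-\sum_{i=0}^{j-1}c(T^ix)\Big).$$
Since $\int c\,d\mu>0$, Birkhoff's theorem shows that this decays exponentially. Thus $F\subset E^s$ almost everywhere. The same argument for $T^{-1}$ gives $\operatorname{range}a\subset E^u$.

On the positive measure set $\{\rho>0\}$, constraint (1d) gives $\operatorname{range}q+\operatorname{range}a=\mathbb R^n$. Therefore $E^0=\{0\}$ and (4) holds. By Theorem 1, $\mu\in\mathcal S$.

Conversely, let $\mu\in\mathcal S$, and take $a$ from Lemma 1. Choose a set $\Gamma'$ of positive measure and a constant $C$ such that, on $\Gamma'$, we have $\operatorname{range}a=E^u$ and $\|DT^j|_{E^s}\|\le Ce^{-j/C}$ for all $j\ge0$. Let $q$ be the orthogonal projection onto $E^s$ on $\Gamma'$, and zero elsewhere. Put
$$s=\sum_{j\ge0}q_j,\qquad u=\sum_{j\ge1}a_{-j},\qquad\rho=\lambda_{\min}(q+a).$$
Both series converge in $L^\infty(\mu)$, and their sums satisfy (9). By hyperbolicity, $\rho>0$ on $\Gamma'$. After multiplying all five densities by a small positive constant, (1) holds. Hence $G(\mu)>0$. $\Box$

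**Theorem 2.** *Under Assumption 1, $G(\mu_i)>0$ for all $\mu_i\in\mathcal S$, and*
$$G(\mu)=\sum_i\mu(\mathcal B_i)\,G(\mu_i)\qquad\text{for all }\mu\in\mathcal M.\tag{12}$$
*In particular:*

1. *$p^\star>0$ if and only if $\mathbf X$ supports an ergodic hyperbolic SRB measure.*
2. *In that case, the maximizers of $G$ are exactly the finite or countable convex combinations of those $\mu_i$ with $G(\mu_i)=p^\star$.*
3. *If $\mathcal S=\{\mu^\star\}$, then $\mu^\star$ is the only maximizer, and every $\mu\in\mathcal M$ satisfies*
$$\sup_{E\text{ Borel}}|\mu(E)-\mu^\star(E)|=1-G(\mu)/p^\star .$$

**Proof:** Up to a null set, $\mathcal B_i$ is the set of points $x$ with $\mu_x=\mu_i$. By Lemmas 4 and 5, every feasible tuple satisfies
$$\nu(\mathbf X)=\int\Big(\int\rho\,d\mu_x\Big)d\mu(x)\le\int G(\mu_x)\,d\mu(x)=\sum_i\mu(\mathcal B_i)G(\mu_i).$$
For the reverse inequality, add the optimal tuples of the measures $\mu_i$ with weights $\mu(\mathcal B_i)$. The sum is feasible for $\mu$ because $\sum_i\mu(\mathcal B_i)\mu_i\le\mu$. This proves (12).

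Statements 1 and 2 follow from (12) and $\sum_i\mu(\mathcal B_i)\le1$. In statement 3, we have $\mu=w\mu^\star+(1-w)\mu'$, where $w=G(\mu)/p^\star$ and the second term is singular with respect to $\mu^\star$. The supremum is therefore $1-w$. $\Box$

## 5 Moment hierarchy

Now let $T$ be polynomial, and let $\mathbf X=\{x:g_1(x)\ge0,\dots,g_m(x)\ge0\}$ with polynomials $g_i$. Put $g_0=1$. Adding a redundant inequality if necessary, we take $g_1=R^2-|x|^2$.

### 5.1 Finite-dimensional approximations

We use the standard construction [13]. For a sequence $W=(W_\alpha)$ of scalars or symmetric matrices and a polynomial $g=\sum_\gamma g_\gamma x^\gamma$, the block localizing matrix is
$$M_d(gW)=\Big(\sum_\gamma g_\gamma W_{\alpha+\beta+\gamma}\Big)_{|\alpha|,|\beta|\le d}.$$

The unknowns of the relaxation of order $k$ are the moments of degree at most $2k$ of $\mu,\nu,S,U,Q,A$. We denote those of $\mu$ by $\mathbf y$. The relaxation maximizes $\nu_0$ under the following constraints.

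- We require $\mathbf y_0=1$.
- Invariance of $\mu$ and the equations (1b) are imposed for all monomial test functions for which only the available moments occur.
- Each inequality in (1a), (1c) and (1d) is written as $W\succeq0$, where the moments of $W$ are linear in the unknowns. It is replaced by $M_d(g_iW)\succeq0$ for $i=0,\dots,m$, with $d$ as large as the available moments allow. The same is done for $\mu\ge0$.

For instance, the moment of index $\alpha$ of $\mu\pm(\operatorname{div}A)_i$ is $\mathbf y_\alpha\mp\sum_j\alpha_j(A_{ij})_{\alpha-e_j}$. The result is an SDP with $2+2n(n+1)$ scalar moment vectors in $n$ variables. Let $p_k$ be its optimal value.

### 5.2 Convergence of approximations

**Theorem 3.** *Each relaxation has an optimal solution, and $p_k$ decreases to $p^\star$. Let $\mathbf y^k$ be the $\mathbf y$-component of any optimal solution of order $k$.*

1. *$\lim_kp_k>0$ if and only if $\mathcal S\ne\emptyset$.*
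2. *If $\mathcal S\ne\emptyset$, every pointwise accumulation point of $(\mathbf y^k)$ is the moment sequence of a convex combination of elements of $\mathcal S$.*
3. *If $\mathcal S=\{\mu^\star\}$, then $\mathbf y^k_\alpha\to\int x^\alpha d\mu^\star$ for every $\alpha$.*

**Proof:** Truncating the moments of a tuple feasible in (2), or those of a feasible point of order $k+1$, gives a feasible point of order $k$. Thus $p_k\ge p_{k+1}\ge p^\star$.

Let $\mathbf z$ be a scalar sequence with $M_k(\mathbf z)\succeq0$ and $M_{k-1}(g_1\mathbf z)\succeq0$. Induction on the diagonal entries gives $0\le\mathbf z_{2\alpha}\le R^{2|\alpha|}\mathbf z_0$. The $2\times2$ minors then give $|\mathbf z_\alpha|\le R^{|\alpha|}\mathbf z_0$ for $|\alpha|\le2k$.

Apply this to the moments of $\mu$, of $\nu$, and of $e^\top We$ for $W=S,U,Q,A$ and unit vectors $e$. By (1a) and (1d), their zeroth moments are at most 2. Hence every unknown is bounded independently of $k$. So the feasible sets are compact, optimal solutions exist, and every subsequence of optimal solutions has a pointwise convergent subsequence.

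Any such limit satisfies all the equations and localizing conditions. By Putinar's theorem [22], a scalar sequence with $M_d(g_i\mathbf z)\succeq0$ for all $d$ and $i$ is the moment sequence of a nonnegative measure on $\mathbf X$. Apply this to $e^\top We$ for every constraint $W\succeq0$ and every $e$. By polarization, the limiting sequences are the moments of scalar and matrix measures. These satisfy the inequalities in (1), because a signed measure on $\mathbf X$ is determined by its moments. By density of polynomials, they also satisfy the equations, and the divergence identity extends to $C^1$ test functions.

The limit is thus feasible in (2), with $\nu(\mathbf X)=\lim_kp_k\ge p^\star$. It is therefore optimal, and the three statements follow from Theorem 2. $\Box$

**Remark 4 (Two-sided bounds).** Suppose that $\mathcal S=\{\mu^\star\}$ and that a number $0<c\le p^\star$ is known. Add the constraint $\nu_0\ge c$, and minimize and maximize the integral of a polynomial $f$ over the relaxation. This gives nested intervals containing $\int f\,d\mu^\star$. By the proof above and (12), every limiting measure dominates $(c/p^\star)\mu^\star$. The limiting length of the intervals is therefore at most $(1-c/p^\star)(\max_{\mathbf X}f-\min_{\mathbf X}f)$.

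## 6 Continuous time version

Consider $\dot x=b(x)$, with $b$ smooth. No counterpart of Assumption 1 is needed. After cutting off $b$ far from $\mathbf X$, we have a complete flow $\varphi_t$, and we put $\Phi_t=D\varphi_t$. Invariance means $\int b\cdot\nabla f\,d\mu=0$ for all $f\in C^1$.

An ergodic measure is now called hyperbolic if $E^0(x)=\mathbb R\,b(x)$ almost everywhere, and SRB if its conditional measures on strong unstable manifolds are absolutely continuous. Statement (F3) remains valid. Indeed, the flow-out of a typical local unstable manifold is transversal to $E^s$, almost all of its points are in the basin, and the stable lamination is absolutely continuous [21].

Define $\mathcal LW$ by
$$\langle\mathcal LW,P\rangle=\int\langle(b\cdot\nabla)P+Db^\top P+P\,Db,\ dW\rangle$$
for $C^1$ symmetric matrix functions $P$. Keep (1a) and (1c), and replace (1b) and (1d) by
$$\mathcal LS=-Q,\qquad\mathcal LU=A,\qquad0\preceq\nu I\preceq Q+A+bb^\top\mu.\tag{13}$$

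**Theorem 4.** *With these definitions, Theorem 2 holds for every smooth vector field. Theorem 3 holds for every polynomial vector field, for orders $k\ge\deg b$.*

**Proof:** Put $w_t=(\Phi_tw\Phi_t^\top)\circ\varphi_{-t}$ and $P^t=\Phi_t^\top(P\circ\varphi_t)\Phi_t$. The cocycle identity and invariance give
$$\partial_tP^t=(b\cdot\nabla)P^t+Db^\top P^t+P^tDb,\qquad\int\langle P^t,w\rangle\,d\mu=\int\langle P,w_t\rangle\,d\mu .$$
Testing the two equations in (13) with $P^t$ shows that they imply
$$s-s_t=\int_0^tq_\sigma\,d\sigma,\qquad u_t-u=\int_0^ta_\sigma\,d\sigma\tag{14}$$
almost everywhere, for every rational $t$. Conversely, (14) implies these equations, by testing with $P$, dividing by $t$ and letting $t\to0$.

So (14) replaces (9), and it gives (10) with integrals over $t\ge0$ in place of the sums. Lemma 4 follows as before, using $\psi_N=\frac1N\int_0^N\psi\circ\varphi_{-t}\,dt$.

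For Lemma 5, let $\mu$ be ergodic for the flow. It is ergodic for $T=\varphi_\tau$ for all but countably many $\tau>0$ [20]. Fix such a $\tau$. Since $\Phi_t$ is bounded on $\operatorname{supp}\mu$ for $|t|\le\tau$, the sums in (10) are finite for this $T$. As before, $\operatorname{range}q\subset E^s$ and $\operatorname{range}a\subset E^u$. Moreover $b\in E^0$, because $\Phi_tb=b\circ\varphi_t$ is bounded in both time directions. On $\{\rho>0\}$, constraint (13) gives
$$\operatorname{range}q+\operatorname{range}a+\mathbb R\,b=\mathbb R^n .$$
So if $G(\mu)>0$, then $\mu$ is hyperbolic, and it is SRB by Theorem 1 applied to $T$.

Conversely, for $\mu\in\mathcal S$ choose $a$ and $q$ as in Lemma 5 for this $T$, and put
$$s=\int_0^\infty q_t\,dt,\qquad u=\int_0^\infty a_{-t}\,dt,\qquad\rho=\lambda_{\min}(q+a+bb^\top).$$
These functions are bounded and satisfy (14), and $\rho>0$ on $\Gamma'$. Multiplying the five densities by a small constant in $(0,1]$ gives a feasible tuple.

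With Lemmas 4 and 5 established, the proofs of Theorems 2 and 3 apply. The only change is that the bound $\nu_0\le2$ acquires an additional term, the relaxed integral of $|b|^2$, which is bounded independently of $k$. $\Box$

## 7 Applications

The statements of this section hold in both discrete and continuous time.

### 7.1 Strange attractors and singular continuous measures

Suppose that $\mathbf X$ contains an attractor and lies in its basin of attraction. Then all measures in $\mathcal M$ are supported on the attractor. The set $\mathcal S$ consists of a single measure for the classical Lorenz attractor [26, 2] and for the Hénon attractors at Benedicks–Carleson parameters [6]. In both cases, the hierarchy converges to all moments of the physical measure.

Attracting periodic orbits and equilibria can be excluded by adding the constraint $\nu\le\operatorname{trace}A$. Theorems 2–4 then hold with $\mathcal S$ replaced by the set of its elements having a positive exponent. Indeed, $\rho>0$ now forces $E^u\neq\{0\}$, and in the converse construction it suffices to replace $\rho$ by $\min\{\rho,\operatorname{trace}a\}$. With this constraint, $\lim_kp_k>0$ is a necessary and sufficient condition for a chaotic hyperbolic SRB measure in $\mathbf X$. This applies, for example, to the Hénon map at its classical parameters.

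If the system contracts volume on $\mathbf X$, compact invariant subsets of $\mathbf X$ have zero volume. An ergodic SRB measure with a positive exponent has no atoms. So whenever the modified LP has a positive value, all of its maximizers are singular continuous. For this class of measures, this answers the question raised in [12, Section 5.4] of finding an effective variational characterization of singular continuous measures.

### 7.2 Targeting one of several SRB measures

The objective $\nu(\mathbf X)+\int f\,d\mu$, with $f$ a polynomial, corresponds to the functional $G_f(\mu)=G(\mu)+\int f\,d\mu$. The proof of Theorem 3 shows that solutions of the relaxations accumulate only at maximizers of $G_f$.

**Theorem 5.** *Let $\mu_i\in\mathcal S$, and let $O$ be an open neighborhood of $\mu_i$ among the probability measures on $\mathbf X$. There is a polynomial $f$ with rational coefficients such that every maximizer of $G_f$ is a convex combination of elements of $\mathcal S\cap O$. In particular, if $\mathcal S$ is finite, each of its elements is the unique maximizer of some $G_f$.*

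**Proof:** Put $g=G(\mu_i)>0$. Choose $c>2+\max_{\mathbf X}|b|^2$, with $b=0$ in discrete time, so that $G<c$. Take a continuous function $H\le0$ on $\mathcal M$ with $H(\mu_i)=0$ and $H=-c-1$ outside $O$.

At an extreme point of a compact convex set, a continuous function is the supremum of its continuous affine minorants. Continuous affine functions on $\mathcal M$ are in turn uniform limits of functionals $\mu\mapsto\int f\,d\mu$ (see [19] for both facts). Since $\mu_i$ is extreme, there is a rational polynomial $f$ such that
$$\int f\,d\mu_i>-\frac g3,\qquad\int f\,d\mu<\frac g3\ \text{ on }\mathcal M,\qquad\int f\,d\mu<-c\ \text{ on }\mathcal M\setminus O.\tag{15}$$

The first inequality gives $\max G_f>2g/3$. By the other two, an ergodic measure with $G_f>2g/3$ has $G>0$ and lies in $O$, so it belongs to $\mathcal S\cap O$. Finally, (12) gives $G_f(\mu)=\int G_f(\mu_x)\,d\mu(x)$. Hence almost every ergodic component of a maximizer is a maximizer. $\Box$

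### 7.3 Generic persistence of SRB measures

Consider a family of smooth vector fields, or of smooth maps satisfying Assumption 1, indexed by a complete metric space $\Theta$. Suppose that the systems depend continuously on $\theta\in\Theta$ in the $C^1$ topology near $\mathbf X$. Write $\mathcal M_\theta$ and $\mathcal S_\theta$ for the corresponding sets of measures, which may be empty. The LP supplies the semicontinuity needed for a Baire argument of the kind used for conservative systems in [3].

**Theorem 6.** *The set $\{\theta:\mathcal S_\theta\ne\emptyset\}$ is a countable union of closed sets. Moreover, there is a residual set of parameters $\theta$ with the following property: for every $\mu\in\mathcal S_\theta$ and every open neighborhood $O$ of $\mu$, the set $\mathcal S_{\theta'}\cap O$ is nonempty for all $\theta'$ close enough to $\theta$.*

**Proof:** Let $p_f(\theta)$ be the maximum of $G_f$ for the system $\theta$, with $p_f(\theta)=-\infty$ if $\mathcal M_\theta$ is empty. The constraints involve only the system and its first derivatives. So if $\theta_j\to\theta$, any weak limit of tuples feasible for $\theta_j$ is feasible for $\theta$. Hence $p_f$ is upper semicontinuous. The first statement follows from
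$$\{\theta:\mathcal S_\theta\ne\emptyset\}=\bigcup_{j\ge1}\{\theta:p_0(\theta)\ge1/j\},$$
where $p_0$ corresponds to $f=0$.

The common continuity points of the countably many functions $p_f$, with $f$ a rational polynomial, form a residual set. Let $\theta$ be such a point. Given $\mu$ and $O$, choose $g$, $c$ and $f$ as in (15).

For $\theta'$ close to $\theta$, continuity gives $p_f(\theta')>2g/3$, and the bound $G<c$ still holds. The last two inequalities in (15) also hold on $\mathcal M_{\theta'}$. Otherwise a weak limit of measures violating them would violate them on $\mathcal M_\theta$.

By (12), some ergodic measure of the system $\theta'$ has $G_f>2g/3$. As in the proof of Theorem 5, it belongs to $\mathcal S_{\theta'}\cap O$. $\Box$

## 8 Conclusion

Two Lyapunov equations and one divergence bound separate the hyperbolic SRB measures from all other ergodic measures of a smooth flow or invertible map. For polynomial systems these constraints are linear in the moments. The physical measure can therefore be obtained from a convergent SDP hierarchy without simulation.

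The convergence is asymptotic. We prove no rate, the bounds of Remark 4 require a lower bound on $p^\star$, and we have not tested the relaxations numerically. The functional $G$ does not detect physical measures which are not hyperbolic SRB measures. Non-invertible maps also remain to be treated, since Lemma 4 uses backward orbits.
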